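# CONVERGENT METHODS FOR ALL SOLVABLE CONTINUOUS PSEUDOMONOTONE VARIATIONAL INEQUALITIES EXIST EXACTLY IN REFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the closed convex subsets $C$ of a real Banach space on which a single deterministic method converges for every solvable variational inequality with a continuous pseudomonotone operator. They are the sets whose intersections with closed balls are weakly compact. If $C$ has an interior point, this means that the space is reflexive. On such sets we give a strongly convergent self-adaptive algorithm. Given a Slater point, it handles convex constraints through their values and linearizations. On any other set, every deterministic method using local information fails to converge, even weakly, for some solvable convex minimization problem with a Lipschitz gradient. In separable spaces the failure extends to measurable randomized schemes with iterated limits, and to problems with a unique solution. We also characterize superreflexivity by uniform bounds on the number of jumps of a convergent method.

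**Keywords.** Pseudomonotone operator; Reflexive Banach space; Self-adaptive step; Totally relaxed method; Weak compactness.

## 1. Introduction

Let $E$ be a real Banach space, let $C\subset E$ be nonempty, closed and convex, and let $F:C\to E^*$. The variational inequality problem asks for $u\in C$ satisfying
$$\langle F(u),v-u\rangle\ge 0,\quad \forall\, v\in C. \tag{1.1}$$
Its solution set is written $VIP(C,F)$.

The basic methods for (1.1) are those of Korpelevich [1] and Tseng [2]. Their relaxed and totally relaxed versions [3, 4, 5] replace projections onto $C$ by projections onto half-spaces. Much later work has aimed at weakening the assumptions on $E$. Iiduka and Takahashi [6] treated 2-uniformly convex and uniformly smooth spaces, and Bregman versions of Korpelevich's method appear in [7, 8]. Oyewole and Reich [9] proposed a totally relaxed self-adaptive Tseng method in $p$-uniformly convex and uniformly smooth spaces, which also seeks a fixed point of a Bregman firmly nonexpansive mapping. Results stated for reflexive spaces often require a function that is bounded and uniformly convex on balls, and this forces superreflexivity [10].

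It is natural to ask where this progression ends: *in which spaces does a convergent method exist at all?* Counterexamples such as Güler's [11] concern particular methods. Complexity lower bounds [12, 13] restrict uniform rates, but do not prevent convergence on each individual problem. We answer the question as follows.

- A deterministic method converging for all solvable continuous pseudomonotone problems on $C$ exists if and only if $C$ meets every closed ball in a weakly compact set (Theorem 3.2). Otherwise no deterministic method based on local information converges weakly on all solvable smooth convex minimization problems, even if it knows $C$ and the optimal value.
- In separable spaces, the negative statement also holds for measurable randomized schemes. These may use the whole objective function and take iterated limits, and the minimizer may be assumed unique (Theorem 3.3).
- On the unit ball, a convergent method with a uniformly bounded number of $\varepsilon$-jumps exists if and only if $E$ has an equivalent uniformly convex norm. The bound determines the exponent $p\ge2$ of uniform convexity up to an arbitrarily small loss (Theorem 3.4).

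The positive part rests on Algorithm 3.1, which also treats the common solution problem of [9]. It needs neither Lipschitz nor weak sequential continuity of $F$. Unlike the method of [9], it stores all its half-spaces and uses a Slater point. The Slater point keeps the evaluations of $F$ inside $C$. This matters because the proof of [9, Lemma 3.3] applies (1.1) at a point known only to lie in a relaxation of $C$. We use no result of [9].

The closest negative result known to us concerns linear equations. The inverses of all bounded injective operators on a separable Banach space are Tikhonov regularizable exactly when the space is quasi-reflexive [14, 15]. Our boundary is different, since James's quasi-reflexive space falls on the negative side. The computability of fixed points in uniformly convex spaces was studied by Neumann [16].

Several of our tools come from earlier work. The algorithm combines nested projections [17, 18], accumulated cuts [19] and a Slater correction as in [20]. The lower bound uses resisting oracles [12] and local smoothing of a maximum [13]. Convex sets indexed by trees in nonreflexive spaces occur in [21], and the relation between shattering and movement through nested convex sets appears in [22]. To our knowledge, the characterizations above are new.

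## 2. Preliminaries

We write $B_E$ for the closed unit ball, and $\to$ and $\rightharpoonup$ for strong and weak convergence. A closed convex set is *boundedly weakly compact* if its intersection with every closed ball is weakly compact.

A norm is *locally uniformly rotund* (LUR) if $\|x_n\|\to\|x\|$ and $\|x_n+x\|\to2\|x\|$ imply $x_n\to x$. Such a norm is strictly convex and has the Kadec–Klee property: $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. The modulus of convexity is
$$\delta_E(t)=\inf\{1-\tfrac12\|x+y\|:\ x,y\in B_E,\ \|x-y\|\ge t\}.$$
The quotient $\delta_E(t)/t$ is nondecreasing [23]. The norm is *$p$-uniformly convex* if $\delta_E(t)\ge ct^p$ for some $c>0$.

An operator $F$ is *pseudomonotone* on $C$ if, for $x,y\in C$,
$$\langle F(x),y-x\rangle\ge0\ \Longrightarrow\ \langle F(y),y-x\rangle\ge0.$$
It is *quasimonotone* if this is required only when the first inequality is strict.

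Suppose that $E$ is smooth and fix $p>1$. The duality mapping $J=J_E^p$ is determined by $\langle Jx,x\rangle=\|x\|^p$ and $\|Jx\|=\|x\|^{p-1}$. It is norm-to-weak* continuous, and strictly monotone if $E$ is strictly convex. A mapping $T:C\to E$ is *Bregman firmly nonexpansive* [24] if
$$\langle JTx-JTy,Tx-Ty\rangle\le\langle Jx-Jy,Tx-Ty\rangle,\quad\forall\,x,y\in C. \tag{2.1}$$

**Definition 2.1.** In round $n$, a *method* chooses a query point $q_n$, receives an answer, and outputs a point $x_n\in E$. Queries and outputs are arbitrary deterministic functions of the answers already received, and these functions may depend on $E$ and $C$.

A *first-order method* queries points of $C$ and receives $F(q_n)$. A *local method* for a function $\varphi$ may query any point of $E$ and receives the germ of $\varphi$ at $q_n$. In particular, it learns the value and all existing derivatives there.

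Methods with several evaluations per iteration are included by repeating outputs.

**Definition 2.2.** The class $\mathcal S(C)$ consists of the convex Fréchet differentiable functions $\varphi:E\to[0,\infty)$ which vanish somewhere in $C$ and whose gradient is 1-Lipschitz and weak-to-norm sequentially continuous.

For $\varphi\in\mathcal S(C)$ we have $VIP(C,\nabla\varphi)=C\cap\varphi^{-1}(0)$. The operator $\nabla\varphi$ is monotone and satisfies all the conditions imposed on $F$ in [9].

**Lemma 2.1.** (a) (Troyanski [25]) *A Banach space that is the closed linear span of countably many weakly compact sets has an equivalent LUR norm.*

(b) (Kadets–Pełczyński; see [26, Theorem 1.5.6]) *A bounded set that is bounded away from $0$ and is not relatively weakly compact contains a basic sequence.*

The next lemma is a variant of Tsukada's theorem [18].

**Lemma 2.2.** *Let the norm of $E$ be LUR. Let $D_1\supset D_2\supset\cdots$ be boundedly weakly compact closed convex sets with $D=\bigcap_nD_n\neq\emptyset$. Let $a_n\to a$ in $E$ and $g_n\to g$ in $E^*$. Then the minimizers $y_n$ of $Q_n=\langle g_n,\cdot\rangle+\frac12\|\cdot-a_n\|^2$ on $D_n$ converge strongly to the minimizer $y$ of $Q=\langle g,\cdot\rangle+\frac12\|\cdot-a\|^2$ on $D$.*

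*Proof.* The minimizers exist by weak compactness and are unique by strict convexity. Since $Q_n(y_n)\le Q_n(y)$, the sequence $\{y_n\}$ is bounded. As $Q_n\to Q$ uniformly on bounded sets, $\limsup Q(y_n)\le Q(y)$.

Every subsequence of $\{y_n\}$ has a weakly convergent subsequence. Its limit lies in $D$ and minimizes $Q$ there. Hence $y_n\rightharpoonup y$ and $Q(y_n)\to Q(y)$. It follows that $\|y_n-a\|\to\|y-a\|$, and the Kadec–Klee property gives $y_n\to y$. □

Let $\mathbb N=\{0,1,\dots\}$. A *node* is a finite sequence $\nu$ in $\mathbb N$. Its length is $|\nu|$, and its *children* are the sequences $\nu j$, $j\in\mathbb N$. A *tree* is a set of nodes closed under taking initial segments. A *branch* of a tree is a sequence $\beta\in\mathbb N^{\mathbb N}$ whose initial segments $\beta|k$ all belong to the tree. Trees form a compact metrizable space under pointwise convergence of their indicator functions.

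**Lemma 2.3.** (See [27, Section 35].) *If a Borel set $\mathcal D$ of trees contains every tree with exactly one branch, then it contains a tree with no branch.*

*Proof.* Suppose otherwise, and let $B$ be a Borel subset of the Cantor space. There are a closed set $M\subset\mathbb N^{\mathbb N}$ and a continuous bijection $g:M\to B$ [27, Theorem 13.7]. Let $\Theta(\omega)$ consist of the nodes $\beta|k$ such that $\beta\in M$ and $g(\beta)|k=\omega|k$.

The map $\Theta$ is continuous, and the set of branches of $\Theta(\omega)$ is $g^{-1}(\omega)$. Thus $B=\Theta^{-1}(\mathcal D)$. All Borel subsets of the Cantor space would then belong to one fixed Borel class, contrary to [27, Theorem 22.4]. □

The last lemma is needed only for Theorem 3.4. For a Banach space $X$ and $\alpha>0$, consider the integers $k$ for which there exist

- $\xi_\pi\in B_{X^*}$ and $s_\pi\in\mathbb R$, indexed by the sign sequences $\pi$ of length less than $k$, and
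- $u_\sigma\in B_X$, indexed by $\sigma\in\{\pm1\}^k$,

such that
$$\sigma_j\big(\xi_{\sigma|(j-1)}(u_\sigma)-s_{\sigma|(j-1)}\big)\ge\alpha/2\quad\text{for all }\sigma\text{ and }1\le j\le k. \tag{2.2}$$
Their supremum $d_X(\alpha)$ is the sequential fat-shattering dimension of [28].

**Lemma 2.4.** (a) *If $d_X(1/2)<\infty$, then $X$ has an equivalent uniformly convex norm.*

(b) *If $p\ge2$ and $d_X(\alpha)\le c\alpha^{-p}$ on $(0,1]$, then $X$ has an equivalent $r$-uniformly convex norm for every $r>p$.*

*Proof.* (a) Suppose that $X$ has no such norm. By the theorems of Enflo and James (see [29]), for each $k$ there are $z_j\in B_X$ and $f_i\in B_{X^*}$, $1\le i,j\le2^k$, with $f_i(z_j)=1/2$ for $i\le j$ and $f_i(z_j)=0$ for $i>j$. Binary search for $j$, with all $s_\pi=1/4$, gives (2.2) with $\alpha=1/2$.

(b) The chaining and covering estimates of [28] state that, for independent uniform signs, any $\xi_\pi\in B_{X^*}$ and any $\alpha\in(0,1]$,
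$$\mathbb E\Big\|\sum_{j=1}^n\sigma_j\xi_{\sigma|(j-1)}\Big\|\le4n\alpha+12\sqrt n\int_\alpha^1\sqrt{d_X(t)\log(2en/t)}\,dt.$$
Take $\alpha=n^{-1/p}$ and let $1/p+1/q=1$. The right-hand side is then $O(n^{1/q}\log^{3/2}(2n))$.

A uniform bound $O(n^{1/t})$ of this kind, with $1<t\le2$, implies that $X^*$ has martingale type $t'$ for every $1<t'<t$. This is Pisier's argument, in the form given in [30]. Hence $X^*$ has every martingale type less than $q$, and Pisier's renorming theorem [29] gives the assertion. □

## 3. Main Results

We begin with the algorithm and then show that its compactness assumption is unavoidable.

**Assumption 3.1.**

(A1) The norm of $E$ is LUR, and $K\subset E$ is closed, convex and boundedly weakly compact.

(A2) $C=\{x\in K:h(x)\le0\}$, where $h=\max_{1\le i\le m}h_i$ and the $h_i:E\to\mathbb R$ are convex and continuous. A point $s\in K$ with $h(s)<0$ is given.

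(A3) $F:C\to E^*$ is norm-to-norm continuous.

(A4) Either $T$ is the identity, or $E$ is smooth and $T:C\to E$ satisfies (2.1).

By Lemma 2.1(a), every reflexive space satisfies (A1) with $K=E$ after renorming. Renorming does not change (1.1).

Put $\Gamma=VIP(C,F)\cap\operatorname{Fix}(T)$. For $a\in K$, choose $h'(a)\in\partial h(a)$ and set
$$H(a)=\{x\in E:h(a)+\langle h'(a),x-a\rangle\le0\},\qquad R(a)=s+\frac{|h(s)|}{|h(s)|+h(a)_+}(a-s).$$
By convexity, $C\subset H(a)$ and $h(R(a))\le0$. Thus $R$ is a continuous retraction of $K$ onto $C$.

**Algorithm 3.1.** Totally relaxed self-adaptive cutting method

**Initialization:** Choose $w\in E$. Set $\lambda_1=1$, $C_1=P_1=K$ and $n=1$.

**Step 1:** Compute
$$x_n=\arg\min_{x\in P_n}\|x-w\|,\qquad z_n=R(x_n),$$
$$y_n=\arg\min_{y\in C_n}\{\langle F(z_n),y\rangle+\tfrac12\|y-z_n\|^2\}.$$

**Step 2:** Put $d_n=R(y_n)-z_n$, $v_n=z_n+\lambda_nd_n$ and
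$$\lambda_{n+1}=\begin{cases}\lambda_n,&\text{if }\langle F(v_n),d_n\rangle\le\frac12\langle F(z_n),d_n\rangle,\\ \lambda_n/2,&\text{otherwise.}\end{cases}$$

**Step 3:** Put $C_{n+1}=C_n\cap H(x_n)\cap H(y_n)$. Let $P_{n+1}$ consist of the points $x\in P_n\cap C_{n+1}$ with
$$\langle F(v_n),x-v_n\rangle\le0,\qquad\langle Jz_n-JTz_n,x-Tz_n\rangle\le0. \tag{3.1}$$
Omit the second inequality if $T$ is the identity. Increase $n$ by one and go to Step 1.

Each iteration evaluates $F$ at two points of $C$. If $K=E$, both subproblems are posed over finite intersections of half-spaces.

**Lemma 3.1.** *Under Assumption 3.1, suppose that all the sets $P_n$ are defined and that $P=\bigcap_nP_n\ne\emptyset$. Then $\{x_n\}$ converges strongly to the point $x$ of $P$ nearest to $w$, and $x\in\Gamma$.*

*Proof.* Lemma 2.2 gives $x_n\to x$. Since $x\in H(x_n)$ and $\partial h$ is locally bounded,
$$h(x_n)\le\|h'(x_n)\|\,\|x_n-x\|\to0.$$
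Hence $x\in C$, $z_n\to x$ and $F(z_n)\to F(x)$.

By Lemma 2.2 again, $y_n\to y$, where $y$ minimizes $\langle F(x),\cdot\rangle+\frac12\|\cdot-x\|^2$ on $\bigcap_nC_n\supset C$. Since $y\in H(y_n)$, the preceding argument gives $y\in C$. Therefore $d_n\to d:=y-x$. Comparing $y$ with $x$, we obtain
$$\langle F(x),d\rangle+\tfrac12\|d\|^2\le0. \tag{3.2}$$

Let $\lambda=\lim\lambda_n$, so that $v_n\to v:=x+\lambda d$. We claim that $\langle F(x),d\rangle\ge0$.

If $\lambda=0$, the step is halved infinitely often. Passing to the limit along those iterations gives $\langle F(x),d\rangle\ge\frac12\langle F(x),d\rangle$, which is the claim.

If $\lambda>0$, the step is eventually constant, so $\langle F(v),d\rangle\le\frac12\langle F(x),d\rangle$. The first inequality in (3.1) gives $\langle F(v),x-v\rangle\le0$, that is, $\langle F(v),d\rangle\ge0$. The claim follows again.

Now (3.2) gives $y=x$. For $c\in C$ and $0<t\le1$, the minimality of $y$ yields
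$$t\langle F(x),c-x\rangle+\tfrac12t^2\|c-x\|^2\ge0.$$
Dividing by $t$ and letting $t\to0$, we get $x\in VIP(C,F)$.

It remains to treat $T$ when it is not the identity. Put $t_n=Tz_n$. By (3.1),
$$\langle Jz_n-Jt_n,z_n-t_n\rangle\le(\|z_n\|^{p-1}+\|t_n\|^{p-1})\|z_n-x\|. \tag{3.3}$$
The left-hand side is the sum of the three nonnegative numbers
$$(\|z_n\|^{p-1}-\|t_n\|^{p-1})(\|z_n\|-\|t_n\|),$$
$$\|z_n\|^{p-1}\|t_n\|-\langle Jz_n,t_n\rangle,\qquad \|t_n\|^{p-1}\|z_n\|-\langle Jt_n,z_n\rangle.$$
Comparing the first with the right-hand side of (3.3) shows that $\{t_n\}$ is bounded. Hence all three tend to zero, so $\|t_n\|\to\|x\|$ and $\langle Jz_n,z_n+t_n\rangle\to2\|x\|^p$.

It follows that $\|x+t_n\|\to2\|x\|$, and the LUR property gives $t_n\to x$. Apply (2.1) to $z_n$ and $x$ and pass to the limit. This gives $\langle Jx-JTx,x-Tx\rangle\le0$, so $Tx=x$. □

**Theorem 3.1.** *Let Assumption 3.1 hold, let $F$ be pseudomonotone on $C$, and let $\Gamma\ne\emptyset$. Then Algorithm 3.1 is well defined, and $\{x_n\}$ converges strongly to the point of $\Gamma$ nearest to $w$. If $\rho=\operatorname{dist}(w,\Gamma)>0$, then*
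$$\sum_{j=1}^k\delta_E\big(\|x_{n_j}-x_{n_{j-1}}\|/\rho\big)\le1\quad\text{whenever }n_0<\dots<n_k. \tag{3.4}$$

*Proof.* Let $u\in\Gamma$. Since $v_n\in C$, pseudomonotonicity shows that $u$ satisfies the first inequality in (3.1). The second follows from (2.1) applied to $z_n$ and $u$. By induction, $\Gamma\subset P_n$ for all $n$, and Lemma 3.1 gives the convergence.

The numbers $\rho_n=\|x_n-w\|$ increase to $\rho$. Let $n<l$ and $t=\|x_l-x_n\|>0$. The midpoint of $x_n$ and $x_l$ lies in $P_n$, so $\rho_n\le\rho_l(1-\delta_E(t/\rho_l))$. Hence
$$\rho_l-\rho_n\ge\rho_l\,\delta_E(t/\rho_l)\ge\rho\,\delta_E(t/\rho).$$
Summation gives (3.4). □

For bounded $C$, an argument of Aussel and Hadjisavvas [31] extends the method to quasimonotone operators, without assuming that a Minty solution exists.

**Corollary 3.1.** *Let Assumption 3.1 hold with $T$ the identity, $C$ bounded and $F$ quasimonotone. After iteration $n$, stop if there are a nonempty $I\subset\{1,\dots,n\}$ and $x\in\operatorname{conv}\{v_k:k\in I\}$ such that $\langle F(v_k),x-v_k\rangle>0$ for all $k\in I$. Then either the algorithm stops and $x\in VIP(C,F)$, or $\{x_n\}$ converges strongly to a point of $VIP(C,F)$.*

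*Proof.* Suppose that the test succeeds. Let $c\in C$ and $x^t=x+t(c-x)$. For small $t>0$ and all $k\in I$ we have $\langle F(v_k),x^t-v_k\rangle>0$, and hence $\langle F(x^t),x^t-v_k\rangle\ge0$. Taking the convex combination that represents $x$ gives $\langle F(x^t),c-x\rangle\ge0$. Now let $t\to0$.

If the test fails at iteration $n$, the Knaster–Kuratowski–Mazurkiewicz lemma gives a point of $\operatorname{conv}\{v_1,\dots,v_n\}$ in $P_{n+1}$. If it always fails, the weakly compact sets $C\cap P_n$ are therefore nonempty and decreasing, and Lemma 3.1 applies. □

We turn to necessity. Lemmas 3.2 and 3.3 hide a sequence of linear inequalities in a smooth convex function, so that a method learns only finitely many of them in each round. Lemma 3.4 encodes the branches of a tree by such inequalities.

For a continuous affine function $a$ on $E$, put $|a|=|a(0)|+\|a-a(0)\|_{E^*}$. Then $|a(x)|\le|a|(1+\|x\|)$.

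**Lemma 3.2.** *Let $a_k$, $k\ge1$, be continuous affine functions with $|a_k|\le2^{-k}$, and put*
$$\varphi(x)=\frac12\min_{t\ge0}\Big\{t^2+\sum_{k\ge1}(a_k(x)-t)_+^2\Big\}. \tag{3.5}$$

(a) *The function $\varphi$ is convex and Fréchet differentiable. Its gradient is 1-Lipschitz and weak-to-norm sequentially continuous.*

(b) *$\varphi(x)=0$ if and only if $a_k(x)\le0$ for all $k$.*

(c) *Suppose that $a_j(x)\ge\eta>0$ for some $j\le l$, and that $a_k(x)\le\eta/2$ for all $k>l$. Then $\varphi(x)$ is unchanged when all $a_k$ with $k>l$ are replaced by zero.*

*Proof.* Let $\Phi$ be the Moreau envelope on $\ell_2$ of the continuous convex function $y\mapsto\frac12(\sup_ky_k)^2$. Here the supremum is always nonnegative. The function $\Phi$ is convex and has a 1-Lipschitz Fréchet gradient [32].

For $t\ge0$, the squared distance from $y$ to $\{y':\sup_ky'_k\le t\}$ is $\sum_k(y_k-t)_+^2$. Thus $\varphi=\Phi\circ A$, where $Ax=(a_k(x))_k$. The linear part of $A$ is compact and has norm at most one. This proves (a), and (b) is immediate.

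In (c), the function $t^2+(a_j(x)-t)_+^2$ is nonincreasing on $[0,\eta/2]$, and so are the other terms of (3.5). Both before and after the replacement, the minimum may therefore be taken over $t\ge\eta/2$. For such $t$, all terms with $k>l$ vanish. □

**Lemma 3.3.** *Fix a local method, a closed subspace $Z\subset E$, a functional $\psi\in E^*$ and a nondegenerate compact interval $I_0$. To every sequence $L_1,L_2,\dots$ of finite sets of continuous affine functions one can assign a function $\varphi$ of the form (3.5) and a number $\tau\in I_0$ with the following properties.*

(a) *The output $x_n$ of the method on $\varphi$ depends only on $L_1,\dots,L_n$.*

(b) *$Z\cap\varphi^{-1}(0)=\{x\in Z:\psi(x)=\tau,\ a(x)\le0\text{ for all }a\in\bigcup_nL_n\}$.*

(c) *If $x_n\rightharpoonup x$ and $\varphi(x)=0$, then $x\in Z$.*

*Proof.* We build the list $(a_k)$ while running the method. All choices in round $n$ are fixed as functions of $L_1,\dots,L_n$.

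Suppose that $n-1$ rounds have been completed and that $I_{n-1}$ and $\eta_1,\dots,\eta_{n-1}>0$ are defined. Let $q_n$ be the next query. Let $I_n=[\alpha_n,\gamma_n]$ be one of the two closed outer thirds of $I_{n-1}$, chosen so that $\psi(q_n)\notin I_n$.

Put $Y_n=\operatorname{span}\{x_1,\dots,x_{n-1}\}$. Its image in $E/Z$ is finite dimensional. By the Hahn–Banach theorem, there is a nonempty finite set $G_n\subset Z^\perp\cap B_{E^*}$ with
$$\max_{g\in G_n}|g(y)|\ge\tfrac12\operatorname{dist}(y,Z),\quad\forall\,y\in Y_n. \tag{3.6}$$

Append to the list positive multiples of
$$\alpha_n-\psi,\qquad\psi-\gamma_n,\qquad a\ \ (a\in L_n),\qquad\pm g\ \ (g\in G_n).$$
Take the multiples so small that each new entry $a_k$ satisfies
$$|a_k|\le2^{-k},\qquad|a_k|(2+\|q_j\|)\le\eta_j/2\quad\text{for all }j<n. \tag{3.7}$$
One of the first two new entries is positive at $q_n$. Let $\eta_n$ be half of its value there. This entry is at least $\eta_n$ on a neighborhood $U_n\subset q_n+B_E$ of $q_n$.

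Let $\varphi_n$ be given by (3.5) for the current list followed by zeros. Answer the query with the germ of $\varphi_n$ at $q_n$. This completes round $n$.

Let $\varphi$ be given by the full list. By (3.7), all entries appended after round $n$ are at most $\eta_n/2$ on $U_n$. Lemma 3.2(c) shows that $\varphi=\varphi_n$ on $U_n$. The constructed run is therefore the actual run of the method on $\varphi$, which proves (a).

Let $\tau$ be the unique common point of the intervals $I_n$. Then (b) follows from Lemma 3.2(b).

Finally, let $G=\bigcup_nG_n$. By (3.6) and continuity, $\sup_{g\in G}|g(y)|\ge\frac12\operatorname{dist}(y,Z)$ on the closed linear span of the outputs. A weak limit of the outputs belongs to this span. If it is a zero of $\varphi$, then every $g\in G$ vanishes at it. This proves (c). □

**Lemma 3.4.** *Suppose that $C$ is not boundedly weakly compact. Then $C$ contains a bounded family consisting of $e_+$, $e_-$ and one vector $e_\nu$ for each node $\nu$, with biorthogonal functionals $e_+^*,e_-^*,e_\nu^*\in E^*$ and closed linear span $Z$, and there is a countable system $(\Sigma)$ of continuous affine inequalities with the following property. For a tree $\Theta$, let*
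$$Z(\Theta)=\{x\in Z:x\text{ satisfies }(\Sigma),\ e_\nu^*(x)\le0\text{ for all }\nu\notin\Theta\}.$$
*If $\Theta$ has no branch, then $Z(\Theta)=\emptyset$. If $\Theta$ has exactly one branch $\beta$, then $Z(\Theta)$ consists of the points*
$$u(\tau,\beta)=\tau e_++(\tfrac12-\tau)e_-+\sum_{k\ge0}2^{-k-2}e_{\beta|k}\in C,\qquad0\le\tau\le\tfrac12.$$

*Proof.* Some bounded closed convex $C_0\subset C$ is not weakly compact. Its weak* closure in $E^{**}$ contains a point $x^{**}\notin E$. Choose $g\in E^*$ with $x^{**}(g)>1$. The set $\{x\in C_0:g(x)\ge1\}$ is bounded away from zero and still has $x^{**}$ in its weak* closure. By Lemma 2.1(b), it contains a basic sequence $(e_j)$.

Passing to a subsequence, we may assume that $\sum_j|g(e_j)-c|<\infty$ for some $c\ge1$. The coefficient functionals are uniformly bounded, and we extend them to $E$ with the same norms. The functional
$$f=c^{-1}\Big(g-\sum_j(g(e_j)-c)e_j^*\Big)$$
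satisfies $f(e_j)=1$ for all $j$. Relabel the sequence by $+$, $-$ and the nodes.

Counting an equation as two inequalities, let $(\Sigma)$ be the system
$$f(x)=1,\qquad e_\pm^*(x)\ge0,\qquad e_+^*(x)+e_-^*(x)=\tfrac12,\qquad e_\emptyset^*(x)=\tfrac14,$$
$$e_\nu^*(x)\ge0,\qquad\sum_{j=0}^le_{\nu j}^*(x)\le\tfrac12e_\nu^*(x)\quad\text{for all }\nu\text{ and }l.$$

Let $x\in Z(\Theta)$. Applying $f$ to the basis expansion of $x$ shows that its nonnegative coefficients sum to one. The numbers $\mu_k=\sum_{|\nu|=k}e_\nu^*(x)$ therefore satisfy
$$\mu_0=\tfrac14,\qquad\mu_{k+1}\le\tfrac12\mu_k,\qquad\sum_k\mu_k=\tfrac12.$$
Hence $\mu_k=2^{-k-2}$ for all $k$, and so $\sum_je_{\nu j}^*(x)=\frac12e_\nu^*(x)$ for every $\nu$.

Thus the nodes with positive coefficient form a nonempty subtree of $\Theta$ in which every node has a child. Each of them lies on a branch of $\Theta$. In particular, $\Theta$ has a branch. If $\beta$ is its only branch, then $x=u(e_+^*(x),\beta)$.

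Conversely, if $\beta$ is a branch of $\Theta$, then $u(\tau,\beta)$ satisfies all the inequalities defining $Z(\Theta)$. It lies in $C$ because it is a countable convex combination of a bounded family in $C$. □

We can now prove the main theorem.

**Theorem 3.2.** *For a nonempty closed convex subset $C$ of a real Banach space $E$, the following are equivalent.*

(i) *$C$ is boundedly weakly compact.*

(ii) *There is a first-order method whose outputs converge strongly to a point of $VIP(C,F)$ for every continuous pseudomonotone $F:C\to E^*$ with $VIP(C,F)\neq\emptyset$.*

(iii) *There is a local method whose outputs converge weakly to a point of $VIP(C,\nabla\varphi)$ for every $\varphi\in\mathcal S(C)$.*

*If $C$ has an interior point, these conditions hold if and only if $E$ is reflexive.*

*Proof.* (i)⇒(ii). Replace $E$ by the closed linear span of $C$ and restrict the functionals $F(x)$ to it. By Lemma 2.1(a), this span has an equivalent LUR norm. Apply Theorem 3.1 with $K=C$, $h\equiv-1$ and $T$ the identity.

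(ii)⇒(iii). Apply the method to the restriction of $\nabla\varphi$ to $C$.

(iii)⇒(i). Suppose that (iii) holds and (i) fails, and take the objects of Lemma 3.4. We show that the method could then decide, in the limit, whether a binary sequence contains infinitely many ones.

Let $\omega=(\omega_1,\omega_2,\dots)$ be a binary sequence. If its ones occur at infinitely many positions $n_1<n_2<\cdots$, put
$$\beta(\omega)=(1,n_1,n_2,\dots).$$
Otherwise put
$$\beta(\omega)=(0,l,0,0,\dots),$$
where $l$ is the position of the last one, and $l=0$ if there is none. Let $\Theta_n(\omega)$ be the tree of all initial segments of the sequences $\beta(\omega')$ with $\omega'|n=\omega|n$. These trees decrease. Let $\Theta(\omega)$ be their intersection.

We claim that $\beta(\omega)$ is the only branch of $\Theta(\omega)$. It is clearly a branch. Suppose that $(1,n_1,n_2,\dots)$ is a branch. Membership of $(1,n_1,\dots,n_k)$ in $\Theta_n(\omega)$ for large $n$ shows that $n_1,\dots,n_k$ are the positions of the first $k$ ones of $\omega$. This holds for all $k$, so the branch is $\beta(\omega)$. Any remaining branch has the form $(0,l,0,0,\dots)$. Membership of $(0,l)$ in every $\Theta_n(\omega)$ shows that $\omega$ has no one after position $l$, and that $\omega_l=1$ if $l>0$. Again the branch is $\beta(\omega)$.

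Enumerate the nodes and the inequalities of $(\Sigma)$, each written as $a(x)\le0$. Let $L_n(\omega)$ consist of the first $n$ of these functions $a$, together with the functionals $e_\nu^*$ for those of the first $n$ nodes that lie outside $\Theta_n(\omega)$. This set depends only on $\omega|n$.

Apply Lemma 3.3 with $\psi=e_+^*$ and $I_0=[0,\frac12]$. We obtain functions $\varphi_\omega$, numbers $\tau_\omega$, and outputs $x_n(\omega)$ that depend only on $\omega|n$. By Lemmas 3.3(b) and 3.4,
$$Z\cap\varphi_\omega^{-1}(0)=\{u(\tau_\omega,\beta(\omega))\}\subset C.$$
Thus $\varphi_\omega\in\mathcal S(C)$. By (iii) and Lemma 3.3(c), $x_n(\omega)\rightharpoonup u(\tau_\omega,\beta(\omega))$.

Put $c_n(\omega)=8e_{(1)}^*(x_n(\omega))$. This number depends only on $\omega|n$, and for every $\omega$,
$$\lim_{n\to\infty}c_n(\omega)=\begin{cases}1,&\text{if }\omega\text{ has infinitely many ones},\\0,&\text{otherwise.}\end{cases} \tag{3.8}$$
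By (3.8), every finite binary string can be extended by zeros to a longer string, of length $n$ say, with $c_n<1/3$. It can likewise be extended by ones until $c_n>2/3$. Alternating these extensions produces a sequence $\omega$ for which $c_n(\omega)$ diverges. This contradicts (3.8).

The last assertion holds because a ball of positive radius is weakly compact exactly when $E$ is reflexive. □

Theorem 3.2 allows arbitrary rules but only local information. In separable spaces we can instead allow complete information and require only measurability.

Give the set $\mathcal V$ of continuous convex functions on $E$ the $\sigma$-algebra generated by the evaluations $\varphi\mapsto\varphi(x)$. A *measurable scheme* is a jointly measurable map $M:\mathcal V\times\Omega\to E$, where $(\Omega,\mathbb P)$ is a probability space.

**Theorem 3.3.** *Let $E$ be separable, and let the closed convex set $C$ fail to be boundedly weakly compact. For every measurable scheme $M$ there is $\varphi\in\mathcal S(C)$ which has exactly one minimizer $u$ in $E$ and satisfies*
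$$\mathbb P\big(M(\varphi,\cdot)=u\big)=0.$$

*Proof.* Take the objects of Lemma 3.4. Since $E$ is separable, $Z$ is the common kernel of a countable set $G\subset E^*$. Form a list consisting of the functions defining $(\Sigma)$, the functional $e_+^*$, the functionals $\pm g$ for $g\in G$, and one further entry $e_\nu^*$ for each node $\nu$. Scale the entries by positive numbers so that $|a_k|\le2^{-k}$.

For a tree $\Theta$, replace the further entries with $\nu\in\Theta$ by zero, and define $\varphi_\Theta$ by (3.5). The map $(\Theta,x)\mapsto\varphi_\Theta(x)$ is continuous. By Lemma 3.4, $\varphi_\Theta$ has no zero if $\Theta$ has no branch. If $\Theta$ has exactly one branch $\beta$, then its only zero is $u(0,\beta)\in C$.

By Fubini's theorem, the set
$$\mathcal D=\big\{\Theta:\mathbb P\big(\varphi_\Theta(M(\varphi_\Theta,\cdot))=0\big)>0\big\}$$
is Borel. Every tree in $\mathcal D$ has a branch. By Lemma 2.3, some tree $\Theta$ with exactly one branch lies outside $\mathcal D$. Take $\varphi=\varphi_\Theta$. □

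**Remark 3.1.** Theorem 3.3 also applies to weak limits of measurable schemes $M_n$. Let $\iota:E\to\mathbb R^{\mathbb N}$ be given by a separating sequence of functionals. Its range and its inverse are Borel [27, Theorem 15.1]. Put $M=\iota^{-1}(\lim_n\iota M_n)$ where this is defined, and $M=0$ elsewhere. Then $M$ is a measurable scheme, and it equals the weak limit of $M_n$ wherever that limit exists.

This step can be repeated. The theorem therefore covers randomized iterations with measurable rules, as well as procedures that first run such an iteration to its limit and then send regularization parameters to zero along a sequence.

Finally, we identify what uniform convexity adds. A local method has *jump bound* $N:(0,1]\to[0,\infty)$ if the following holds for every $\varphi\in\mathcal S(B_E)$. Its outputs converge weakly to a point of $VIP(B_E,\nabla\varphi)$, and $k\le N(\varepsilon)$ whenever
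$$n_0<\dots<n_k,\qquad\|x_{n_j}-x_{n_{j-1}}\|\ge\varepsilon\quad(1\le j\le k).$$

**Theorem 3.4.** *Let $E$ be a real Banach space of dimension at least two.*

(a) *A local method with a jump bound exists if and only if $E$ has an equivalent uniformly convex norm.*

(b) *Let $p\ge2$. If $E$ has an equivalent $p$-uniformly convex norm, then a jump bound $c\varepsilon^{-p}$ is attainable. Conversely, such a bound implies that $E$ has an equivalent $r$-uniformly convex norm for every $r>p$.*

*Proof.* For the existence assertions, run Algorithm 3.1 in the equivalent norm, with $K$ the original unit ball, $h\equiv-1$, $w=0$ and $T$ the identity. Then $\rho$ is bounded independently of $\varphi$, and (3.4) gives the required bounds.

Conversely, let a method have jump bound $N$. Choose $\psi\in E^*$ of norm one and $b\in B_E$ with $\psi(b)=1/2$. Put $X=\ker\psi$. Since $E$ is isomorphic to $X\oplus\mathbb R$, Lemma 2.4 reduces both converses to the inequality
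$$d_X(\alpha)\le N(\alpha/24),\quad0<\alpha\le1. \tag{3.9}$$

Take a system (2.2) of depth $k$. Extend each $\xi_\pi$ to $E$ by setting $\xi_\pi(b)=0$. The extensions have norm at most $3$. We use Lemma 3.3 with $Z=E$ and $I_0=[0,\frac14]$, beginning with $L_1=\emptyset$ and $n_0=1$.

Suppose that $\pi=(\sigma_1,\dots,\sigma_{j-1})$ and $L_1,\dots,L_{n_{j-1}}$ have been fixed. These determine $x_{n_{j-1}}$. Choose $\sigma_j$ so that
$$\sigma_j\big(2\xi_\pi(x_{n_{j-1}})-s_\pi\big)\le0.$$
Let $L_{n_{j-1}+1}$ impose the single inequality
$$\sigma_j\big(2\xi_\pi(x)-s_\pi\big)\ge\alpha/2, \tag{3.10}$$
and provisionally let all later sets be empty.

The resulting function belongs to $\mathcal S(B_E)$. Indeed, it vanishes at $\frac12(u_\sigma+4\tau b)$ for any $\sigma$ extending the chosen signs. Its outputs therefore converge weakly to a point satisfying (3.10). Hence there is $n_j>n_{j-1}$ with $\sigma_j(2\xi_\pi(x_{n_j})-s_\pi)\ge\alpha/4$, and so
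$$\|x_{n_j}-x_{n_{j-1}}\|\ge\alpha/24.$$
Fix the sets up to $L_{n_j}$ and continue. By Lemma 3.3(a), the earlier outputs do not change. The function obtained at stage $k$ produces $k$ such jumps, which proves (3.9). □

## 4. Examples

We illustrate the results on some familiar sets.

**Example 4.1.** Let $E$ be $\ell_1$, $c_0$, $L^1[0,1]$, $C[0,1]$ or James's space, and let $C$ be $E$ or $B_E$. No local method converges weakly to a solution for all $\varphi\in\mathcal S(C)$. This includes methods that combine local information with inertia, Halpern anchoring, line searches or arbitrary Bregman distances. These spaces are separable, so Theorem 3.3 applies as well.

**Example 4.2.** In $L^1[0,1]$, the set of all probability densities is not weakly compact, so the negative results apply to it. For $c\ge0$, the densities with $\int_0^1x\log x\le c$ form a closed, convex and uniformly integrable set. It is weakly compact by the Dunford–Pettis theorem. On this set, one method converges strongly for every solvable continuous pseudomonotone problem.

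**Example 4.3.** The space $(\bigoplus_n\ell_1^n)_{\ell_2}$ is reflexive but has no equivalent uniformly convex norm. After an LUR renorming, Theorem 3.1 applies with $K=E$. By Theorem 3.4, however, no local method on its unit ball has a jump bound.

## 5. Conclusion

For continuous pseudomonotone variational inequalities, the existence of a method that converges on all solvable problems is equivalent to bounded weak compactness of the feasible set. Convergence theorems of this generality can therefore be extended from $p$-uniformly convex spaces to all reflexive spaces, and to no others. Uniform convexity corresponds to the stronger requirement of a uniform bound on the jumps of the iterates.

We have not decided whether the loss in the exponent in Theorem 3.4(b) disappears when the jump bound is replaced by a uniform bound on $\sum_j\|x_{n_j}-x_{n_{j-1}}\|^p$. We also leave open whether boundedly many stored half-spaces suffice in every reflexive space.
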